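# Rumor correction at the epidemic threshold: the approximability of boosting in bounded-degree social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rumor can be corrected by seeding the truth at some users and boosting others, so that they accept it more readily. The known algorithms for boosting on general graphs have data-dependent ratios. We study the worst-case ratio on undirected networks with $n$ nodes, fixed maximum degree $\Delta\ge3$, and boosted probabilities at most $\lambda/(\Delta-1)$. We consider two problems: choosing seeds and boosts jointly, with their costs part of the input, and choosing boosts among the rumor's adopters when the seeds are given. Up to an additive $1/n$, simple algorithms achieve ratio $O(1)$ for constant $\lambda<1$ and $O(n^{1/3})$ for $\lambda=1$. For every constant $\lambda>1$, we prove that neither problem has an $n^{1-\varepsilon}$-approximation unless NP = RP. For given seeds, assuming also the Small-Set Expansion Hypothesis, we prove that the exponent $1/3$ is optimal, and we determine the optimal exponent for $\lambda=1\pm n^{-\nu}$. Under these assumptions, the approximability of boosting undergoes the double jump of random graphs.

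**Keywords:** Rumor correction; Boost nodes; Approximation ratio; Percolation; Computational phase transition

## 1. Introduction

Once a rumor has spread through a social network, one would like the truth to reach the users who believed it. Zhang, Yang and Du [1] formulated this task with two kinds of intervention. A *seed node* adopts the truth at once. A *boost node* is cheaper, but only becomes more likely to adopt the truth from a neighbor. Their *Rumor Correction Maximization* (RCM) problem chooses both kinds under one budget. Their *Boosting Rumor Correction Maximization* (BRCM) problem chooses boost nodes for given seeds.

Boosts can reinforce one another, so the objective is not submodular. The algorithms of [1,2] therefore optimize submodular bounds, and their ratios depend on how close those bounds happen to be. This leaves a basic question: on which networks is a guarantee possible in advance, and how good can it be?

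We show that, on undirected networks of bounded degree, the answer is governed by the epidemic threshold. Suppose that the maximum degree is $\Delta$ and that every boosted probability is at most $\lambda/(\Delta-1)$. A user who receives the truth then passes it to at most $\lambda$ others on average. Define

$$
\Psi(n,\lambda)=
\begin{cases}
1/(1-\lambda), & \lambda\le 1-n^{-1/3},\\
n^{1/3}, & |\lambda-1|\le n^{-1/3},\\
(\lambda-1)^2n, & \lambda\ge 1+n^{-1/3}.
\end{cases}
$$

This is the order of the mean component size of a random graph as it passes through its double jump.

Our contributions are as follows.

- We give $O(\Psi(n,\lambda))$-approximations, up to an additive $1/n$, for RCM and for BRCM with boosts placed on adopters of the rumor.
- For every $\Delta\ge3$ and every constant $\lambda>1$, we prove that neither problem has an $n^{1-\varepsilon}$-approximation unless NP = RP. This holds with one seed and with the rule $p'=1-(1-p)^2$ used in the experiments of [1]. For RCM, the seed cost is part of the input.
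- For $\lambda=1$ and $\lambda=1\pm n^{-\nu}$, we prove that the exponent of $\Psi$ is optimal for BRCM with general pairs $p\le p'$. Here we assume the Small-Set Expansion Hypothesis and NP $\ne$ RP.

The algorithms are elementary, and the lower bounds are the main results. A reduction near the threshold cannot use hubs or reliable edges to magnify a gap. Ours use nearly critical random expanders, which transmit well only when many of their nodes are boosted.

Section 2 reviews related work. Section 3 gives the model and the main theorems, and Section 4 gives the algorithms. Section 5 constructs the gadgets, which Sections 6 and 7 use for the two lower bounds. Section 8 concludes.

## 2. Background and related work

**Boosting problem.** Kempe, Kleinberg and Tardos [3] obtained a $(1-1/e-\varepsilon)$-approximation for seed selection. Lin, Chen and Lui [2] introduced the boosting model. They proved NP-hardness, gave a data-dependent approximation, and gave an approximation scheme on bidirected trees. Zhang et al. [1] proved NP-hardness and a data-dependent ratio for BRCM, and left free allocation of the budget open. Our algorithm simplifies an idea of [2], which is to count only paths that need a single boost. Chen, Li, Lin and Rubinstein [4] proved inapproximability of acceptance probability maximization. That problem is essentially boosting with one target and zero unboosted probabilities, on networks with no constraint on $\lambda$.

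**Computational phase transitions.** Approximate counting in the hard-core model becomes intractable at the uniqueness threshold of the regular tree [5,6]. As in Sly's reduction [6], we replace each vertex of an input graph by a random gadget. Chen and Mossel [7] found a computational threshold for influence maximization in Ising models. Kolumbus and Solomon [8] studied how the benefit of optimizing seeds varies near the percolation threshold. We know of no earlier result that locates a computational threshold for boosting or gives its approximation exponent in the critical window.

**Percolation.** Nachmias and Peres [9] established the double jump on random regular graphs, and Hutchcroft [10] proved a tail bound for clusters in arbitrary graphs. Bounding percolation by non-backtracking walks is a known method [11], as is expressing these walks through the Bethe Hessian matrix [12,13]. We use these tools together with a quantitative form [14] of the Bordenave–Collins theorem on random lifts [15].

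## 3. Model and problem formulation

### 3.1. Model

Fix $\Delta\ge3$ and put $d=\Delta-1$. A *$\lambda$-network* is a simple undirected graph $G=(V,E)$ with $n$ nodes and maximum degree at most $\Delta$. Each edge has probabilities $0\le p_e\le p'_e\le\lambda/d$, used in both directions. We take $\lambda\le3/2$ for convenience; hardness passes to larger $\lambda$.

Let $R$ be the adopters of the rumor, $T$ the seeds, and $B$ the boost nodes. In the *Boosting Independent Cascade* model, the seeds are active initially. Each newly active node $u$ makes one independent attempt on each inactive neighbor $v$. The attempt succeeds with probability $p'_{uv}$ if $v\in B$, and with probability $p_{uv}$ otherwise. Let $f_R(T,B)$ be the expected number of nodes of $R$ that become active.

Equivalently, each arc is independently *live*, *live-upon-boost* or *blocked*, with probabilities $p_e$, $p'_e-p_e$ and $1-p'_e$. A live-upon-boost arc is usable when its head is in $B$.

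We use two standard facts. First, the probability of reaching a node is at most the sum of the probabilities of the simple paths to it. Second, where the success probabilities are symmetric, the cascade from one node is distributed as its cluster in bond percolation, because an exploration tests each edge at most once.

### 3.2. Problem definition

**Definition 1.** Given $G$, $R$, a seed cost $c\ge1$ and a budget $C\ge c$, the RCM problem is to maximize $f_R(T,B)$ subject to $c|T|+|B|\le C$.

**Definition 2.** Given $G$, $R$, $T$ and $k$, the BRCM problem is to choose $B\subseteq R$ with $|B|\le k$ so as to maximize the gain
$$g(B)=f_R(T,B)-f_R(T,\emptyset).$$

The restriction $B\subseteq R$ is not made in [1]. It is vacuous for $R=V$, where Definition 2 is the $k$-boosting problem of [2]. A guarantee for $g$ implies the same guarantee for the objective $f_R$ of [1], and our lower bounds hold for both objectives.

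A *$\rho$-approximation* is a randomized polynomial-time algorithm that, with probability at least $2/3$, returns a feasible solution of value at least $\mathrm{OPT}/\rho-1/n$.

**Theorem 1.** *RCM and BRCM have $O(\Psi(n,\lambda))$-approximations on $\lambda$-networks.*

**Theorem 2.** *Fix $\lambda>1$ and $\varepsilon\in(0,1)$. Unless NP = RP, neither RCM nor BRCM has an $n^{1-\varepsilon}$-approximation on $\lambda$-networks. This holds even if $R=V$, only one seed is given or affordable, and $p'_e=1-(1-p_e)^2$ on every edge.*

For a matrix $W$, write $W(S,S')=\sum_{u\in S,v\in S'}W(u,v)$. The *Small-Set Expansion Hypothesis* (SSEH) of Raghavendra and Steurer [16] states that for every $\eta_0>0$ there is $\delta>0$ for which the following task is NP-hard. Given a symmetric stochastic $N\times N$ matrix $W$, and with $s=\delta N$, distinguish these cases:

- some set $S$ of size $s$ has $W(S,S)\ge(1-\eta_0)s$;
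- every set $S$ of size $s$ has $W(S,S)\le\eta_0s$.

**Theorem 3.** *Let $\lambda=1$, or let $\lambda=1\pm n^{-\nu}$ for a fixed rational $\nu>0$. Write $\Psi(n,\lambda)=n^\psi$ and fix $\varepsilon\in(0,\psi)$. If SSEH holds and NP $\ne$ RP, then BRCM has no $n^{\psi-\varepsilon}$-approximation on $\lambda$-networks, even with $R=V$ and one seed.*

Under these assumptions, the optimal exponent of $n$ for BRCM is as follows.

| $\lambda$ | Exponent |
|---|---|
| constant below $1$ | $0$ |
| $1-n^{-\nu}$, with $\nu<1/3$ | $\nu$ |
| $1$, or $1\pm n^{-\nu}$ with $\nu\ge1/3$ | $1/3$ |
| $1+n^{-\nu}$, with $\nu<1/3$ | $1-2\nu$ |
| constant above $1$ | $1$ |

## 4. Approximation algorithm

Let $\chi=\max_v f_V(\{v\},V)$ be the largest spread of one seed when all nodes are boosted.

**Lemma 1.** *Every $\lambda$-network has $\chi=O(\Psi(n,\lambda))$.*

The proof is in Appendix A.

Let $X$ be the set reached from $T$ by live arcs. Let $Z$ be the set of nodes outside $X$ that receive a live-upon-boost arc from $X$, and put $\pi_v=\Pr[v\in Z]$.

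**Lemma 2.** *For every $B\subseteq R$, we have $\sum_{v\in B}\pi_v\le g(B)\le\chi\sum_{v\in B}\pi_v$.*

**Proof.** Every node of $Z\cap B$ is newly corrected, which gives the lower bound. For the upper bound, take a usable path to a newly activated node and consider its last exit from $X$. The rest of the path starts in $Z\cap B$ and avoids $X$. Conditioning on $X$ and on the arcs with tails in $X$ does not affect the other arcs. Thus each node of $Z\cap B$ accounts for at most $\chi$ nodes in expectation. □

**Algorithm 1** Boost Selection.

```
Input: G, R, T, k
Output: B
Generate O(n^4 log n) independent samples of Z
Estimate each π_v by the fraction of samples containing v
return the min(k,|R|) nodes of R with the largest estimates
```

**Proof of Theorem 1.** By Hoeffding's inequality, all estimates are within $1/(2n^2)$ with probability at least $2/3$. Lemma 2 then gives $g(B)\ge\mathrm{OPT}/\chi-1/n$.

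For RCM, put $j=\lfloor C/c\rfloor$. The optimum is at most $\min\{|R|,j\chi\}$, and seeding nodes of $R$ gives at least $\min\{|R|,j\}$. Lemma 1 completes the proof. □

## 5. Nearly critical gadgets

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm.

### 5.1. Non-backtracking walks

Give the edges of a finite graph weights $w_e\in[0,1)$. The weight of a walk is the product of its edge weights. A walk is *non-backtracking* if it never immediately reverses a step. The *Bethe Hessian* $H$ has entries

$$
H(u,u)=1+\sum_{e\ni u}\frac{w_e^2}{1-w_e^2},\qquad
H(u,v)=-\frac{w_{uv}}{1-w_{uv}^2}\quad\text{for each edge }uv,
$$

and zeros elsewhere. For a vector $h$, put $m_{uv}=w_{uv}(h_v-w_{uv}h_u)/(1-w_{uv}^2)$. Direct substitution gives

$$
h_u=(Hh)_u+\sum_{v\sim u}m_{uv},\qquad
m_{uv}=w_{uv}\Big((Hh)_v+\sum_{x\sim v,\ x\ne u}m_{vx}\Big).\tag{1}
$$

**Lemma 3.** *If $H$ is positive definite, then $H^{-1}(u,v)$ is the total weight of the non-backtracking walks from $u$ to $v$, including the empty walk when $u=v$.*

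This is a form of the Ihara–Bass identity. Appendix B gives a proof that includes convergence.

When all weights equal $w$, we write $H_w$ and put $y=w/(1+w)$. If $A$ and $D$ are the adjacency and degree matrices, then

$$
H_w=\frac{w}{1-w^2}(D-A)+I-yD\ \succeq\ I-yA.\tag{2}
$$

The threshold $w=1/d$ corresponds to $y=1/\Delta$.

### 5.2. Generate a random gadget

**Lemma 4.** *For every $r\ge1$ there is a connected graph $F$ with two nonadjacent nodes $a,b$ such that:*

1. *$F+ab$ is $\Delta$-regular and has girth greater than $2r+3$;*
2. *$H_w(F)$ is positive definite for $w\le1/d$;*
3. *the block of $H_{1/d}(F)^{-1}$ on $\{a,b\}$ has norm $\Delta$, and its off-diagonal entry is at least $\Delta/4$.*

**Proof.** Take a connected $\Delta$-regular graph of the required girth [17], with $m$ nodes. By Foster's theorem [18], the effective resistances of its edges sum to $m-1$. Some edge $ab$ therefore has resistance below $2/\Delta\le2/3$. Deleting it leaves a connected graph $F$ with effective conductance $\mathcal C\ge1/2$ between $a$ and $b$.

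The adjacency matrix of $F$ has spectral radius below $\Delta$, so (2) gives the second property. At $w=1/d$, the diagonal matrix $I-yD$ equals $1/\Delta$ at $a,b$ and vanishes elsewhere. The Schur complement of $H_w$ on $\{a,b\}$ thus has eigenvalue $1/\Delta$ on $(1,1)$. On $(1,-1)$ it has eigenvalue $1/\Delta+2\mathcal Cw/(1-w^2)\ge2/\Delta$. Inverting gives the third property. □

We write $m$ for the number of nodes of $F$. A *gadget* is a random $M$-lift of $F$. That is, each node becomes a *fiber* of $M$ nodes, and each edge becomes an independent uniform perfect matching between two fibers. The non-backtracking walks from a gadget node correspond bijectively to those from its image in $F$.

A vector on a gadget is *old* if it is constant on each fiber, and *new* if it sums to zero on each fiber. Both $A$ and $H_w$ preserve these two spaces. Fix $\kappa$ with $0<3\kappa<1-2\sqrt d/\Delta$. A gadget is *expanding* if $x^\top Ax\le(1-3\kappa)\Delta\|x\|^2$ for all new $x$.

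**Lemma 5.** ([14, Theorem 3.9]) *For fixed $F$, a gadget is expanding with probability $1-O(1/M)$.*

Indeed, that theorem bounds by $O(1/M)$ the probability that the norm of $A$ on new vectors exceeds its norm on the universal cover by a fixed positive amount. The latter norm is at most $2\sqrt d$.

By (2), an expanding gadget satisfies

$$
H_w\succeq\kappa I\quad\text{on new vectors, whenever }y\le(1+\kappa)/\Delta.\tag{3}
$$

### 5.3. Exploration

Our networks consist of independent gadgets joined by *links*. The links form a matching between designated nodes, called *ports*, of different gadgets. They are fixed before the gadgets are sampled.

To bound the spread from below, we reveal gadget edges while the cascade runs. A node is *touched* if it is the seed, is an end of a revealed gadget edge, or is linked to such a node.

The far end of the next revealed edge is uniform among the unmatched nodes of its fiber. Each untouched node of that fiber is therefore chosen with probability at least $1/M$. Hence we can generate the far end from a uniform *proposal* in the fiber, independent of the past, which is accepted whenever it is untouched. A touched proposal is a *collision*. This coupling has two properties.

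- **(E1)** The $i$-th revealed edge causes a collision with conditional probability at most $2i/M$.
- **(E2)** Start at an active port of a fully boosted gadget, with none of the port's gadget edges revealed. Until a collision occurs, its cluster in the gadget agrees with a percolation cluster on the universal cover of $F$. The other nodes of that cluster have independent uniform positions in their fibers.

Suppose that the edge probability is $w$ and $H_w(F)\succ0$. By Lemma 3, a cover cluster rooted above $a$ has on average $H_w(F)^{-1}(a,v)$ nodes above $v$. If $\sigma$ is the largest row sum of $H_w(F)^{-1}$, its size $Y$ satisfies

$$
\mathbb EY\le\sigma,\qquad \mathbb EY^2\le\sigma^3.\tag{4}
$$

The second bound is the usual tree-graph inequality: sum over the node where the paths from the root to two given nodes separate.

## 6. Hardness above the threshold

We build a network in which the budget can make the cascade supercritical only by paying for a clique.

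### 6.1. Construction

Choose $w_1\in(1/d,\lambda/d]$ with $y_1=w_1/(1+w_1)\le(1+\kappa)/\Delta$. Since $y_1>1/\Delta$, we can fix $F$ from Lemma 4 so large that
$$\mathbf1^\top H_{w_1}(F)\mathbf1=m-y_1(m\Delta-2)<0.$$
Let $w_0\in(1/d,w_1)$ be the least weight at which $H_w(F)$ is singular. By the Perron–Frobenius theorem, the kernel of $H_{w_0}(F)$ is spanned by a positive vector $\phi$. Moreover,

$$
\phi_v>w_0\phi_u\quad\text{for all adjacent }u,v.\tag{5}
$$

To see this, apply (1) with $h=\phi$. If $m_{uv}\le0$, then $\phi_v<\phi_u$. Since $v$ has degree at least two, also $m_{vx}\le0$ for some $x\ne u$. Repeating would give an infinite strictly decreasing sequence of entries of $\phi$.

Let $(G_0,\omega)$ be an instance of Clique with $N$ vertices, where $N$ is large and $2\le\omega\le N$. We may assume that one vertex $v_0$ is adjacent to all others. Let $\ell\ge4$ be an integer constant, to be chosen last. Constants in exponents $O(\ell)$ depend only on $F$.

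Put $M=N^{2\ell^2}$ and create one gadget for each vertex of $G_0$. Its ports are the fiber of $a$. For each edge of $G_0$, place $M/N$ links between the two gadgets. Thus $n=mNM$. The seed is a port in the gadget of $v_0$, and the boost budget is $k=\omega mM$.

Gadget edges have boosted probability $w$, where $N^{-\ell-5}\le w_0-w\le2N^{-\ell-5}$. Put $\Gamma=H_w(F)^{-1}(a,a)$. The entries of $H_w(F)^{-1}$ are fixed rational functions of $w$, and $\Gamma$ has a pole at $w_0$ because $\phi_a>0$. Hence
$$\Gamma=\Omega(N^{\ell+5}),\qquad\sigma=N^{O(\ell)}.$$
Links have boosted probability $z$, where

$$
1+\frac1{3N^2}\le\frac{z\Gamma(\omega-1)}N\le1+\frac1{2N^2}.\tag{6}
$$

In particular, $z\Gamma\le2N$ and $z=O(N^{-\ell-4})$. The intervals for $w$ and $z$ have inverse polynomial length. We can thus choose both in polynomial time in the form $1-(1-p)^2$ with $p$ rational, and use that $p$ as the unboosted probability. The result is a $\lambda$-network. Since $p'_e\le3/4$, it satisfies $p_e\le\theta p'_e$ for $\theta=2/3$.

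### 6.2. Boosting a clique

**Lemma 6.** *Suppose that $G_0$ has an $\omega$-clique containing $v_0$. Boosting its gadgets gives spread at least $nN^{-O(\ell)}$, on average over the gadgets.*

**Proof.** Put $q=\lceil\sigma^3\rceil$. We maintain a set of *pending* ports. These are active, lie in clique gadgets, and have no revealed gadget edge. Initially only the seed is pending.

In each round, remove a pending port and explore its cluster inside its gadget. Abort the round if the cluster exceeds $q$ nodes or a collision occurs. A collision may reveal an edge at one pending port, which we then discard.

If the round is completed, test the links from the other ports of the cluster into clique gadgets. The far ends of the successful links become pending. They were untouched before this round and lie in other gadgets, so they have no revealed gadget edge.

Let $\xi\le q$ be the number of ports produced by the corresponding round on the cover. By (4), clusters larger than $q$ contribute at most $\sigma^3/q\le1$ to the expected number of ports. By (E2) and (6),
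$$\mathbb E\xi\ge(\Gamma-2)\frac{z(\omega-1)}N\ge1+\frac1{4N^2}.$$

The change $\xi'$ in the number of pending ports equals $\xi-1$ if there is no collision, and is at least $-2$ otherwise. By (E1), round $i$ has a collision with conditional probability $O(q^2i/M)$. Thus, for some $J=\Omega(M/(q^3N^2))$, the conditional mean of $\xi'$ is at least $\gamma=1/(5N^2)$ in each of the first $J$ rounds.

Also $|\xi'|\le q$. For $\alpha=\gamma/q^2$, we obtain
$$\mathbb E[e^{-\alpha\xi'}\mid\text{past}]\le1-\alpha\gamma+\alpha^2q^2=1.$$
By optional stopping, the pending set empties within $J$ rounds with probability at most $e^{-\alpha}$. Different rounds start at different active ports. The expected spread is therefore at least $(1-e^{-\alpha})\lfloor J\rfloor$, and it is always at least one. This gives $nN^{-O(\ell)}$. □

### 6.3. Other boost sets

Let $|B|\le k$. Call a gadget *heavy* if more than a fraction $\omega/(\omega+1)$ of its nodes are boosted, and *light* otherwise. There are at most $\omega$ heavy gadgets.

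**Lemma 7.** *In an expanding light gadget, give weight $w_0-N^{-2}$ to the edges with an end outside $B$, and weight $w_0$ to the others. The resulting Bethe Hessian satisfies $H'\succeq\Omega(N^{-3})I$.*

**Proof.** Let $\hat\phi$ be the lift of $\phi$, scaled to unit norm. It spans the kernel of $H_{w_0}$ on the gadget. All other eigenvalues are $\Omega(1)$: on new vectors by (3), and on old vectors because $F$ is fixed. Also $\|H'-H_{w_0}\|=O(N^{-2})$.

The derivative of $x^\top Hx$ with respect to the weight $w_{uv}$ is
$$-\frac{2(x_u-w_{uv}x_v)(x_v-w_{uv}x_u)}{(1-w_{uv}^2)^2}.$$
By (5), this is at most $-\Omega(1/M)$ for $x=\hat\phi$ and $w_{uv}$ near $w_0$. We have lowered $\Omega(M/N)$ weights by $N^{-2}$ each, so $\hat\phi^\top H'\hat\phi=\Omega(N^{-3})$.

For $x=\alpha\hat\phi+x'$ with $x'\perp\hat\phi$, it follows that
$$x^\top H'x\ge\Omega(N^{-3})\alpha^2-O(N^{-2})|\alpha|\,\|x'\|+\Omega(1)\|x'\|^2.$$
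The middle term is at most half of the last term plus $O(N^{-4})\alpha^2$ in absolute value. The lemma follows. □

**Lemma 8.** *Suppose that all gadgets are expanding and that the heavy gadgets do not form an $\omega$-clique of $G_0$. Then $f_V(\{t\},B)\le N^{O(\ell)}$ for every node $t$.*

**Proof.** In light gadgets, give weight $\sqrt\theta\,w$ to the edges with an end outside $B$. Give weight $w$ to all other gadget edges, and $z$ to links. A simple path with $j$ unboosted nodes after its first node has at most $2j+1$ discounted edges. Its probability is therefore at most $\theta^{-1/2}<2$ times its weight.

*The port matrices.* For two ports $u,v$ of the same gadget, let $K(u,v)$ be the total weight of the non-backtracking walks between them inside that gadget. Set all other entries to zero. The column sums of $K$ are at most $\Gamma$. Let $\Lambda$ be the adjacency matrix of the links, so $\|\Lambda\|\le1$. Let $P$ be the orthogonal projection onto port vectors that are constant on each heavy gadget and zero on light gadgets.

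On a heavy gadget, $K$ multiplies constants by $\Gamma$. It has norm at most $1/\kappa$ on their complement, by Lemma 3 and (3). On a light gadget, our weights are at most those of Lemma 7, so $K$ has norm $O(N^3)$. Consequently,

$$
K=\Gamma P+K_1,\qquad PK_1=K_1P=0,\qquad z\|K_1\|\le N^{-\ell}.\tag{7}
$$

The norm of $P\Lambda P$ is $\rho/N$, where $\rho$ is the spectral radius of the subgraph of $G_0$ on the heavy gadgets. This subgraph has at most $\omega$ vertices and $e\le\binom\omega2-1$ edges. Its eigenvalues sum to zero and their squares sum to $2e$. Cauchy–Schwarz gives $\rho^2\le2e(\omega-1)/\omega$, and hence $\rho\le(\omega-1)(1-N^{-2})$. By (6),

$$
z\Gamma\|P\Lambda P\|\le1-\frac1{2N^2}.\tag{8}
$$

Let $x_0(v)$ be the weight of the non-backtracking walks from $t$ to the port $v$ inside the gadget of $t$. Put $x_{j+1}=zK\Lambda x_j$. Splitting paths at their links gives

$$
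f_V(\{t\},B)\le2\sigma\Big(1+\sum_{j\ge0}\|x_j\|_1\Big),\qquad \|x_j\|_1\le(2N)^j\sigma.\tag{9}
$$

*The first $\ell$ steps spread the weight out.* We have $\|Px\|\le\|x\|_1/\sqrt M$ for every $x$. By (7),
$$\|x_{j+1}\|\le\frac{(2N)^{j+1}\sigma}{\sqrt M}+N^{-\ell}\|x_j\|.$$
Since $N^{-\ell^2}=M^{-1/2}$, this yields $\|x_\ell\|\le N^{O(\ell)}/\sqrt M$.

*The later steps contract it.* Define $\|x\|_*=\|Px\|+4N\|(I-P)x\|$. By (7) and (8), for large $N$,
$$
\begin{aligned}
\|x_{j+1}\|_*&\le\Big(1-\frac1{2N^2}\Big)\|Px_j\|+2N\|(I-P)x_j\|+4N^{1-\ell}\|x_j\|\\
&\le\Big(1-\frac1{3N^2}\Big)\|x_j\|_*.
\end{aligned}
$$
There are $NM$ ports, so
$$\sum_{j\ge\ell}\|x_j\|_1\le\sqrt{NM}\cdot3N^2\cdot5N\|x_\ell\|\le N^{O(\ell)}.$$
Substituting into (9) proves the lemma. □

**Proof of Theorem 2.** Since $n=mN^{2\ell^2+1}$, we can fix $\ell$ so that the factors $N^{O(\ell)}$ in Lemmas 6 and 8 are at most $n^{\varepsilon/4}$.

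Suppose that $G_0$ has an $\omega$-clique. Then it has one containing $v_0$. By Lemma 5, samples with a non-expanding gadget contribute only $O(nN/M)=O(N^2)$ to the mean in Lemma 6. The spread never exceeds $n$. Hence, with probability at least $n^{-\varepsilon/3}$, all gadgets are expanding and some feasible boost set has spread at least $n^{1-\varepsilon/3}$.

On such a sample, Lemma 8 bounds the unboosted spread by $n^{\varepsilon/4}$. An $n^{1-\varepsilon}$-approximation thus returns, with probability at least $2/3$, a set whose spread exceeds $n^{\varepsilon/4}$. By Lemma 8, its heavy gadgets form an $\omega$-clique. This can be checked, so polynomially many repetitions put Clique in RP.

For RCM, take $c=k+1$ and $C=c+k$. Every solution of positive value has one seed and at most $k$ boosts. Lemma 8 allows any seed, so the same proof applies. □

## 7. Hardness near the threshold

At $\lambda=1$, no boost set makes the cascade supercritical. We therefore build a small layered *filter* and place large *reservoirs* behind it. A non-expanding set lets the cascade cross the filter with probability $n^{-O(\zeta)}$, for an arbitrarily small constant $\zeta$. Conversely, any boost set with crossing probability above $1/n$ reveals a small dense set.

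### 7.1. Construction

Let $W$ be a symmetric nonnegative $N\times N$ matrix with row sums at most one, where $N$ is large. Let $2\le s\le N$. To *peel* a set at level $\eta$, repeatedly remove a member whose weight to the current set is below $\eta$. What remains is its *$\eta$-core*. The following facts are standard.

**Lemma 9.** *If $S\ne\emptyset$ and $W(S,S)\ge|S|/2$, then $S$ has a nonempty $1/4$-core. If $S$ has an empty $\eta$-core, then the submatrix $W[S,S]$ has norm at most $2\sqrt\eta$.*

**Proof.** Each removal at level $1/4$ lowers the internal weight by less than $1/2$, which proves the first statement. For the second, order $S$ by removal time and let $U$ be the upper triangular part of $W[S,S]$, including the diagonal. Its row sums are below $\eta$ and its column sums are at most one, so $\|U\|\le\sqrt\eta$. Finally, $W[S,S]\le U+U^\top$ entrywise. □

Fix a rational $\zeta\in(0,\varepsilon/16]$. If $\lambda=1+n^{-\nu}$ with $\nu<1/3$, require also $3\nu<1-6\zeta$.

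**Lemma 10.** *One can sample in polynomial time a rooted network with at most $n^{1-6\zeta}$ nodes, maximum degree $\Delta$, root degree $d$, and $p_e=p'_e\le\lambda/d$. The spread of its root, averaged over the sample, is $\Omega(n^{\psi-6\zeta})$.*

**Proof.** We use two results on a uniform random $\Delta$-regular graph with $n'$ nodes [9, Theorems 2 and 4]. At edge probability $(1-n'^{-1/3})/d$, it has a cluster of size $\Omega(n'^{2/3})$ with probability $\Omega(1)$. At edge probability $(1+\gamma)/d$, where $\gamma\to0$ and $\gamma^3n'\to\infty$, it has a cluster of size $\Omega(\gamma n')$ with probability tending to one. A uniform root thus has mean cluster size $\Omega(n'^{1/3})$ or $\Omega(\gamma^2n')$, respectively.

If $\lambda=1+n^{-\nu}$ with $\nu<1/3$, take an even $n'$ just below $n^{1-6\zeta}$ and $\gamma=n^{-\nu}/2$. In every other case, $\psi\le1/3$ and $\lambda\ge1-n^{-\psi}$. Take an even $n'$ just below $n^{3\psi-6\zeta}$ and use the first result. Both choices leave room to round the probability up to a rational number. The graph can be sampled by the configuration model.

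Finally, delete a random edge at the root. A simple path from the root uses only one such edge, so this loses at most a factor two in expectation. □

We call this network a *reservoir*. Choose the remaining constants in the following order.

1. Put $z=1/(6\Delta)$, and choose $\tau>0$ with $3\tau\le(z/10)^{6/\zeta}$.
2. Choose $r$ large enough for Lemma 12 below, and take $F$ from Lemma 4.
3. Put $\beta=\lceil8m/\kappa\rceil$, and choose a rational $\eta>0$ with $6\beta\sqrt\eta\le\tau$.

Set
$$n=\lceil N^{1/\zeta}\rceil,\qquad M=\lceil n^{4\zeta}\rceil,\qquad L=\Big\lfloor\frac{\zeta\ln n}{\ln(10/z)}\Big\rfloor.$$

The filter has $L$ layers, each with one gadget for every index of $W$. The ports of a gadget are its *entrances*, the fiber of $a$, and its *exits*, the fiber of $b$. For $i<L$, place $\lfloor MW(u,v)\rfloor$ links between exits of gadget $u$ in layer $i$ and entrances of gadget $v$ in layer $i+1$. The row and column sums of $W$ allow these links to be disjoint.

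All filter edges have $p=0$. Links have $p'=z$. Gadget edges have $p'=w$, where $w\le\min\{\lambda,1\}/d$ is rational and tends to $1/d$.

Link each exit of layer $L$ to the root of its own independent reservoir, with $p=p'=z$. The filter has at most $n^{6\zeta}$ nodes, and the reservoirs have at most $2n^{1-\zeta}$ in total. Add isolated nodes to reach $n$. The seed $t$ is an entrance of a uniformly chosen gadget in layer one, and the boost budget is $k=LsmM$. This is a $\lambda$-network whose unboosted spread is one.

### 7.2. Crossing the filter

**Lemma 11.** *Suppose that some nonempty $S$ with $|S|\le s$ has $W(S,S)\ge|S|/2$. With probability at least $1/n$, all gadgets are expanding and the optimal gain is at least $n^{\psi-9\zeta}$.*

**Proof.** Replace $S$ by its $1/4$-core, and boost its gadgets in every layer. With probability at least $1/N$, the seed lies in one of them. Condition on this event.

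In each boosted gadget, a fraction at least $1/4-N/M\ge1/5$ of the exits are linked to a boosted gadget or a reservoir. Explore the cascade using only these links, in the forward direction. In the cover process of (E2), discard exits at random so that each continues with probability exactly $z/5$.

The numbers $Z_i$ of arrivals beyond layer $i$ then form a Galton–Watson process with mean offspring
$$\mu=\frac z5H_w(F)^{-1}(a,b)\in[z/10,1].$$
The bounds follow from Lemma 4 and $w\to1/d$. By (4), the offspring second moment is at most $\sigma^3=O(1)$. Thus $\mathbb EZ_L^2\le\mu^L(1+L\sigma^3/\mu)$, and
$$\Pr[Z_L>0]\ge\frac{(\mathbb EZ_L)^2}{\mathbb EZ_L^2}=\Omega(n^{-\zeta}/L).$$

The cover process has at most $L\sigma$ gadget nodes in expectation. It has more than $M^{1/3}$ with probability $O(LM^{-1/3})$. By (E1), a collision occurs before that size is exceeded with probability $O(M^{-1/3})$. By Lemma 5, some gadget fails to expand with probability $O(LN/M)$. All three errors are $o(n^{-\zeta}/L)$.

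Hence, with probability $\Omega(n^{-\zeta}/L)$, all gadgets expand and a reservoir root is reached. The reservoirs are independent of this exploration. Remove the conditioning, and count the gain as zero when some gadget fails to expand. Its mean is
$$\Omega(N^{-1}\cdot n^{-\zeta}L^{-1}\cdot n^{\psi-6\zeta})\ge2n^{\psi-9\zeta}.$$
Since the gain is at most $n$ and $\psi>9\zeta$, the lemma follows. □

### 7.3. Recover a dense set

Let $|B|\le k$ and put $B'=B\cup\{t\}$. In this section, a gadget is *heavy* if it has more than $\kappa M$ nodes of $B'$, and *light* otherwise. Keep each heavy gadget whole, and replace each light gadget by its subgraph induced by $B'$. These graphs contain every filter node that can become active.

Give their edges weight $1/d$. Let $K(u,v)$ be the total weight of the *nonempty* non-backtracking walks between ports $u,v$ inside one of these graphs, and zero if there are none. Let $P$ be the orthogonal projection onto port vectors that are constant on each port fiber of a heavy gadget and zero on light gadgets.

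**Lemma 12.** *Suppose that all gadgets are expanding and that $r$ is sufficiently large in terms of $\Delta$ and $\tau$. Then $K$ commutes with $P$, $\|KP\|\le\Delta$, and $\|K(I-P)\|\le\tau^2$.*

**Proof.** Write $H=H_{1/d}$. On a heavy gadget, $H$ is positive definite by Lemma 4 and (3).

If a vector $x$ is supported on at most $\kappa M$ nodes of a gadget, its old part has squared norm at most $\kappa\|x\|^2$, by Cauchy–Schwarz in each fiber. Thus $x^\top Ax\le(1-2\kappa)\Delta\|x\|^2$. By (2), the retained subgraph of a light gadget has $H\succeq\kappa I$.

By Lemma 3, $K$ is the port block of $H^{-1}-I$ in both cases. It therefore commutes with $P$, and Lemma 4 gives $\|KP\|\le\Delta$.

Now let $x$ be a new port vector of a heavy gadget, or any vector on the retained ports of a light gadget. By the girth condition, the balls of radius $r+1$ around the ports are disjoint and induce trees. Define
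$$h(v)=x(u)\,d^{-\operatorname{dist}(u,v)}$$
when $v$ is within distance $r$ of a port $u$, and $h(v)=0$ otherwise. In the heavy case $h$ is new, because every walk in $F$ lifts to a bijection between fibers.

By (1), $Hh-x$ vanishes except at distances $r$ and $r+1$ from the ports. Around $u$, there are $O(d^r)$ such entries, each of size $O(d^{-r}|x(u)|)$. Hence
$$\|H^{-1}x-h\|\le\kappa^{-1}\|Hh-x\|=O(d^{-r/2})\|x\|,$$
with a constant depending only on $\Delta$. On the ports, $h=x$, so $H^{-1}x-h$ restricts to $Kx$. Taking $r$ large proves the last bound. □

**Lemma 13.** *Suppose that all gadgets are expanding and $f_V(\{t\},B)>n^{6\zeta}+1$. From $B$, one can find in polynomial time a nonempty set $U$ with $|U|\le s$ and $W(v,U)\ge\eta$ for all $v\in U$.*

**Proof.** Let $S_i$ index the heavy gadgets of layer $i$. Since $|B'|\le2LsmM$, we have $\sum_i|S_i|\le2Lsm/\kappa$. At most $L/4$ layers therefore have $|S_i|>\beta s$. Call $i<L$ *sparse* if both $S_i$ and $S_{i+1}$ have size at most $\beta s$. For large $L$, at least $L/3$ indices are sparse.

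For each sparse $i$, split each of these two sets into at most $3\beta$ parts of size at most $s/2$. For every pair of parts, one from each set, peel their union at level $\eta$. If some core is nonempty, return it.

Suppose that all cores are empty. Let $\Lambda_i$ be the symmetric adjacency matrix of the links between layers $i$ and $i+1$. Applying Lemma 9 to each pair of parts gives, for sparse $i$,
$$\|P\Lambda_iP\|\le\|W[S_i,S_{i+1}]\|\le6\beta\sqrt\eta\le\tau.$$

Put $Q=P+\tau(I-P)$. By Lemma 12, $K=QK'Q$ for a matrix $K'$ with $\|K'\|\le\Delta$. We have $\|Q\Lambda_iQ\|\le1$ for all $i$, and $\|Q\Lambda_iQ\|\le3\tau$ for sparse $i$.

A simple path from $t$ to an exit of layer $L$ alternates between nonempty gadget paths and links. Let $i_1,\dots,i_j$ be the indices of its links. Then $i_1=1$, consecutive indices differ by at most one, and every index below $L$ occurs. There are at most $3^j$ such sequences. The paths with a given sequence have total probability at most
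$$z^j\,\mathbf1^\top K\Lambda_{i_j}K\cdots\Lambda_{i_1}Ke_t\le\sqrt n\,z^j\Delta^{j+1}(3\tau)^{L/3}.$$

Since $3z\Delta=1/2$, the probability of reaching any reservoir is at most
$$2\Delta\sqrt n\,(3\tau)^{L/3}=O(n^{-3/2})\le1/n.$$
The spread is then at most $n^{6\zeta}+1$, a contradiction. □

**Proof of Theorem 3.** Suppose that an $n^{\psi-\varepsilon}$-approximation exists. On a successful sample from Lemma 11, it returns with probability at least $2/3$ a solution of value at least
$$n^{\varepsilon-9\zeta}-1>n^{6\zeta}+1.$$
Thus, whenever $W$ satisfies the hypothesis of Lemma 11, polynomially many repetitions find a set $U$ as in Lemma 13, with failure probability at most $2^{-N}$.

Take an SSEH instance with $\eta_0<\min\{\eta/8,1/4\}$. Run this procedure, set the rows and columns of the returned set to zero, and repeat. The returned sets are disjoint. Stop when their union $Z$ has size at least $s/8$, or when the procedure fails.

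In the first case of SSEH, the promised set $S$ satisfies
$$W(S\setminus Z,S\setminus Z)\ge\frac{3s}4-2|Z|\ge\frac s2$$
as long as $|Z|<s/8$. So, with high probability, the procedure never fails.

If $|Z|$ reaches $s/8$, then either the last returned set or the whole union has size between $s/8$ and $s$. That set has internal weight at least $\eta s/8>\eta_0s$. Padding it to size $s$ gives a set that cannot exist in the second case of SSEH.

We can therefore distinguish the two cases in randomized polynomial time. Under SSEH this gives NP $\subseteq$ BPP, and hence NP = RP. □

## 8. Conclusion

On undirected networks of bounded degree, RCM and BRCM as defined here have constant ratios for every constant $\lambda<1$. Unless NP = RP, they have no $n^{1-\varepsilon}$ ratio for any constant $\lambda>1$. Under SSEH as well, ranking nodes by their direct response to a boost achieves the optimal exponent for BRCM across the transition, including $1/3$ at the threshold.

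Three questions remain. First, Theorem 3 does not cover RCM, since a freely placed seed can bypass the filter. Second, its reduction uses edges with $p=0$ and edges with $p=p'$, so the critical exponent under the rule $p'=1-(1-p)^2$ may be smaller. Third, it would be desirable to prove Theorem 3 without SSEH.

## Appendix A. Proof of Lemma 1

For $\lambda<1$, counting paths gives
$$\chi\le1+\frac{\Delta}{d}\cdot\frac{\lambda}{1-\lambda}=O\Big(\frac1{1-\lambda}\Big).$$
By monotonicity, it remains to prove $\chi=O(n^{1/3}+\gamma^2n)$ for $\lambda=1+\gamma$, where $0\le\gamma\le1/2$.

Let $Y$ be the total size of a Galton–Watson tree with $\operatorname{Bin}(d,\lambda/d)$ offspring. For $j\ge1$, put $x=1-\mathbb E(1-1/j)^Y$. Then
$$1-x=(1-1/j)(1-\lambda x/d)^d\ge(1-\lambda x/2)^2-1/j.$$
Hence $x^2\le4\gamma x+4/j$, and $\Pr[Y\ge j]\le2x=O(\gamma+j^{-1/2})$. The cluster $\mathcal K_v$ of any node is dominated in size by two such trees, so
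$$\Pr[|\mathcal K_v|\ge j]=O(\gamma+j^{-1/2}).$$

Let $J$ be the least integer for which a cluster of size at least $J$ exists with probability at most $1/e$. A cluster of size at least $j$ contains at least $j$ nodes $v$ with $|\mathcal K_v|\ge j$. As in [9], Markov's inequality therefore gives $J=O(\gamma n+n^{2/3})$.

Hutchcroft's theorem [10, Theorem 2.2] provides absolute constants $c_1,c_2>0$ such that, for independent bond percolation on any finite graph and every $\alpha\ge1$,
$$\Pr[|\mathcal K_v|\ge\alpha J]\le c_1e^{-c_2\alpha}\Pr[|\mathcal K_v|\ge J].$$
Summing the tails gives
$$\mathbb E|\mathcal K_v|=O(\gamma J+\sqrt J)=O(n^{1/3}+\gamma^2n).\qquad\square$$

## Appendix B. Proof of Lemma 3

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Fix a node $t$ and put $h=H^{-1}e_t\ge0$.

If $m_{uv}<0$, then $h_v<h_u$, and (1) gives a neighbor $x\ne u$ with $m_{vx}<0$. This descent cannot continue forever, so all $m_{uv}$ are nonnegative. Iterating (1) now shows that $h_u$ bounds every partial sum of the weights of non-backtracking walks from $u$ to $t$. Their total weight $h_u^*$ is therefore finite.

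Let $m^*_{uv}$ be the total weight of those walks whose first step is $uv$. Then
$$h^*_u=e_t(u)+\sum_{v\sim u}m^*_{uv},\qquad m^*_{uv}=w_{uv}(h^*_v-m^*_{vu}).$$
Solving the two equations for each edge gives $m^*_{uv}=w_{uv}(h^*_v-w_{uv}h^*_u)/(1-w_{uv}^2)$. Thus $Hh^*=e_t$, and $h^*=h$. □
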